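# A Martingale-Free Proof of the Query-Level Generalization Bound in Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the query-level generalization bound of Lan, Liu, Qin, Ma and Li (2008). The standard proof estimates the expected generalization gap by exchanging samples, and leaves its concentration to McDiarmid's inequality. We instead differentiate the moment generating function of the gap and bound the derivative by one covariance estimate. No martingale, induction or auxiliary sample is needed, and the only inequalities taken for granted are those of Cauchy–Schwarz and Markov. The argument proves the theorem with its original constants, and in fact lowers the coefficient $4r\tau+B$ to $\sqrt{B(4r\tau+B)}$.

## 1. Introduction

A ranking function for information retrieval is learned from finitely many queries and then used on new ones. Lan et al. (2008, Theorem 1) showed that its training performance carries over when no single query has much influence on it. Suppose that there are $r$ training queries, that the loss lies in $[0,B]$, and that deleting one query changes the loss by at most $\tau$. Their theorem says that, with probability at least $1-\delta$, the expected and empirical query-level risks of the learned function $f$ satisfy

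$$R(f)\le \widehat R(f)+2\tau+(4r\tau+B)\sqrt{\frac{\ln(1/\delta)}{2r}}. \tag{1}$$

Nonnegativity of the loss is implicit in their paper. It is used in their proof and cannot be dropped (Section 6.2).

To our knowledge, the simplest existing proof of (1) is that of Bousquet and Elisseeff (2002), which Lan et al. adapt to queries. Its difficulty lies in McDiarmid's inequality, a theorem about arbitrary functions with bounded differences. The gap $R(f)-\widehat R(f)$ has more structure than such a function. Up to $2\tau$, it is already an average of $r$ terms, the $i$th of which has mean zero when all queries but the $i$th are held fixed. We show that these terms can be used directly, so that no martingale has to be built.

The paper makes two contributions. (1) A short proof of the bound at full strength is given from first principles, in Section 4. (2) The same proof yields a smaller bound, which is illustrated on Ranking SVM and IRSVM.

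## 2. Previous Work

### 2.1. Learning to Rank

The two-layer model of queries and associates, and the notion of query-level stability, are due to Lan et al. (2008). Agarwal and Niyogi (2009) study the stability of ranking algorithms without a query layer. Chen et al. (2010) analyze two-layer sampling through Rademacher averages.

### 2.2. Stability Theory

For ordinary samples, (1) is Theorem 12 of Bousquet and Elisseeff (2002). Their proof by the inequality of McDiarmid (1989) remains the textbook one (see Younes, 2024).

Feldman and Vondrák (2018) bound the gap, in our notation, by $8\sqrt{B(4\tau+B/r)\ln(8/\delta)}$. The order of our improved bound is therefore theirs, although their constants do not give (1). Following work on differential privacy (see Steinke & Ullman, 2017), they draw many training sets, select one with exponential weights, and show that the selection hardly biases any single example. Our Lemma 1 expresses the same idea for one training set.

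Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026a; 2026b) improve the dependence on $\tau$ further, reaching the optimal order $\tau\ln(1/\delta)+B\sqrt{\ln(1/\delta)/r}$. These proofs are considerably longer and do not aim at the constants in (1). The comparison of the gap with an average of leave-one-out terms, which we also use, is standard in this literature (e.g., Bousquet et al., 2020, Lemma 7).

### 2.3. Concentration Methods

The closest method to ours is that of Chatterjee (2007). He obtains a differential inequality for the moment generating function from an exchangeable pair, and applies it to averages of conditionally centered terms in spin systems. We borrow this strategy. His general theorem, however, loses a factor of two in the worst-case exponent even for independent terms, so it does not give (1) at $\tau=0$.

We replace the exchangeable pair by two classical devices. One is exponential reweighting, as in the usual proof of Hoeffding's lemma (Hoeffding, 1963; Boucheron et al., 2013, Lemma 2.2). The other is the covariance bound of Grüss (1935). What we need of both is proved below. Our contribution is their combination into a direct proof of (1).

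## 3. Probabilistic Formulation for Ranking

A query $q$ is drawn from a distribution $P_{\mathcal Q}$. Given $q$, a labeled associate $z$ is drawn from a distribution $D_q$. Here $z$ is a document, a document pair or a document list, together with its ground truth. A ranking function $h$ incurs the loss $l(h;z)$.

The training set $T=(Z_1,\dots,Z_r)$ consists of independent blocks $Z_i=(q_i,S_i)$, where $q_i\sim P_{\mathcal Q}$ and $S_i=(z^{(i)}_1,\dots,z^{(i)}_{n_i})$. Given $q_i$ and $n_i$, each $z^{(i)}_j$ has law $D_{q_i}$. The sizes $n_i\ge1$ may be unequal, and may be fixed or random. Algorithms are deterministic and all maps are measurable.

The *empirical query-level loss*, the *empirical query-level risk* and the *expected query-level risk* are

$$\hat L_i(h)=\frac1{n_i}\sum_{j=1}^{n_i}l(h;z^{(i)}_j),\qquad \widehat R(h)=\frac1r\sum_{i=1}^r\hat L_i(h),\qquad R(h)=\iint l(h;z)\,D_q(dz)\,P_{\mathcal Q}(dq).$$

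For a fixed $h$ with bounded loss, conditioning on $q_i$ and $n_i$ gives

$$E\,\hat L_i(h)=R(h). \tag{2}$$

## 4. Stability Theory for Query-level Generalization Bounds

Write $f$ for the function learned from $T$, and $f_i$ for the function learned from $T$ with $Z_i$ deleted.

**Definition 1** (Lan et al., 2008). *An algorithm has query-level stability with coefficient $\tau=\tau(r)$ if $|l(f;z)-l(f_i;z)|\le\tau$ for every possible training set $T$, every $i$ and every $z$.*

We need one lemma, which says that exponential reweighting moves the mean of a bounded variable slowly. All variables below are bounded, so we may differentiate under expectations.

**Lemma 1.** *Let $X$ and $Y$ be random variables with values in intervals of lengths $a$ and $b$, and let $EX=0$. Then for all $t\ge0$,*

$$E[Xe^{tY}]\le\frac{abt}{4}\,E[e^{tY}].$$

*Proof.* Consider the probability measure with expectation $E_t[W]=E[We^{tY}]/E[e^{tY}]$. Under it, $X$ and $Y$ have standard deviations at most $a/2$ and $b/2$, because they stay within these distances of the midpoints of their intervals. By the quotient rule and Cauchy–Schwarz,

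$$\frac{d}{dt}E_t[X]=E_t[XY]-E_t[X]\,E_t[Y]\le\frac{ab}{4}.$$

Since $E_0[X]=0$, we get $E_t[X]\le abt/4$. □

**Theorem 1.** *Suppose that $0\le l(f;z)\le B$ for every possible training set and every $z$, and that the algorithm has query-level stability with coefficient $\tau$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(f)\le\widehat R(f)+2\tau+\sqrt{B(4r\tau+B)}\,\sqrt{\frac{\ln(1/\delta)}{2r}}. \tag{3}$$

*In particular (1) holds, because $B\le 4r\tau+B$.*

*Proof.* The case $B=0$ is trivial, so let $B>0$. Clipping $l$ to $[0,B]$ preserves stability and does not change the losses of $f$. We may therefore assume that the losses of the $f_i$ also lie in $[0,B]$. Put

$$G=R(f)-\widehat R(f),\qquad X_i=R(f_i)-\hat L_i(f_i),\qquad c=4\tau+\frac Br.$$

1) *Leave one query out.*

Each of $R$, $\hat L_i$ and $\widehat R$ is an average of losses, so it changes by at most $\tau$ when $f$ is replaced by $f_i$. Hence

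$$G\le2\tau+\frac1r\sum_{i=1}^rX_i\qquad\text{and}\qquad\big|G-\big(R(f_i)-\widehat R(f_i)\big)\big|\le2\tau. \tag{4}$$

Hold all blocks except $Z_i$ fixed, which fixes $f_i$. Then $X_i$ ranges over an interval of length $B$, and has mean zero by independence and (2). The only term of $R(f_i)-\widehat R(f_i)$ that varies is $-\hat L_i(f_i)/r$, so by (4), $G$ ranges over an interval of length $B/r+4\tau=c$. Applying Lemma 1 to $X_i$ and $G$, and then averaging over the other blocks, gives

$$E[X_ie^{tG}]\le\frac{Bct}{4}\,E[e^{tG}]\qquad(t\ge0). \tag{5}$$

2) *Differentiate the moment generating function.*

Let $m(t)=E[e^{tG}]$. By (4) and (5), for $t\ge0$,

$$m'(t)=E[Ge^{tG}]\le\Big(2\tau+\frac{Bct}{4}\Big)m(t).$$

Since $m(0)=1$, it follows that $\ln m(t)\le2\tau t+Bct^2/8$. For $\varepsilon>0$, Markov's inequality with $t=4\varepsilon/(Bc)$ gives

$$P(G>2\tau+\varepsilon)\le e^{-t\varepsilon+Bct^2/8}=e^{-2\varepsilon^2/(Bc)}.$$

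Taking $\varepsilon=\sqrt{Bc\ln(1/\delta)/2}$ proves (3). □

## 5. Case Study

We illustrate the difference between (1) and (3) on the two algorithms studied by Lan et al. Fix $r\ge2$, the sizes $n_1,\dots,n_r$, and $\lambda>0$. Both algorithms minimize

$$F(h)=\sum_{i=1}^rw_i\hat L_i(h)+\lambda\|h\|_K^2$$

over a reproducing kernel Hilbert space with $K(x,x)\le\kappa^2$. The weights are positive, sum to one, and are renormalized when a query is deleted. The loss is the pairwise hinge loss $\max\{0,1-y(h(x_1)-h(x_2))\}$ with $y=\pm1$, which is $2\kappa$-Lipschitz in $h$. Let $w=\max_iw_i$.

Since $\lambda\|f\|_K^2\le F(0)=1$, we can take $B=1+2\kappa/\sqrt\lambda$. The stability coefficient stated by Lan et al. follows from the usual convexity argument (Bousquet & Elisseeff, 2002). Let $F_i$ be the objective without query $i$. Then $F-F_i$ is $w_i$ times a difference of two averages of losses, and so is $4\kappa w_i$-Lipschitz. By strong convexity,

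$$2\lambda\|f-f_i\|_K^2\le F(f_i)-F(f)+F_i(f)-F_i(f_i)\le4\kappa w_i\|f-f_i\|_K.$$

Thus we can take $\tau=4\kappa^2w/\lambda$. By Theorem 1, with probability at least $1-\delta$,

$$R(f)-\widehat R(f)\le\frac{8\kappa^2w}{\lambda}+\sqrt{\frac B2\Big(\frac{16\kappa^2w}{\lambda}+\frac Br\Big)\ln\frac1\delta}. \tag{6}$$

As $w\ge1/r$, the right side is $O(\sqrt w)$ for fixed $\kappa$, $\lambda$ and $\delta$.

### 5.1. Generalization Bound of Ranking SVM

Here $w_i=n_i/\sum_jn_j$, so $w$ is the largest share of document pairs belonging to one query. The bound (6) tends to zero whenever $w\to0$. With the same $\tau$, the bound (1) tends to zero only if $w=o(r^{-1/2})$.

### 5.2. Generalization Bound of IRSVM

Here $w_i=1/r$. Both bounds are of order $r^{-1/2}$ whatever the sizes $n_i$, and (6) has the smaller constant.

## 6. Discussion

### 6.1. Comparison with the Standard Proof

The standard proof is short on the page because its whole concentration step is a citation. Table 1 compares the two arguments when both are written out.

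*Table 1. Ingredients of the two proofs.*

| Ingredient | Standard proof | Section 4 |
|---|---|---|
| One query moves the gap by at most $c$ | needed | needed |
| Separate bound on $EG$ by exchanging samples | needed | replaced by the pointwise inequality in (4) |
| Doob martingale of the gap | needed | absent |
| Conditional ranges of the martingale increments | needed | absent |
| Induction through $r$ conditional expectations | needed | absent |
| Calculus | a variance bound and two integrations (Hoeffding's lemma) | a covariance bound and two integrations |
| Markov's inequality | needed | needed |

The calculus in our entire proof is thus what the standard proof spends on Hoeffding's lemma alone. The passage from one query to $r$ queries, which required the martingale and the induction, is now linearity of expectation. McDiarmid's inequality also has a proof by the entropy method (see Maurer, 2012), but there this passage requires the subadditivity of entropy.

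### 6.2. The Range of the Loss

Lan et al. print the boundedness hypothesis as $|l|\le B$. Their inequality (5) bounds the difference of two average losses by $B$, which relies on the losses being nonnegative, as they are in all their examples.

Without this convention, (1) is false for every $r$. Take an algorithm with constant output, so that $\tau=0$, and two equally likely queries whose associates have losses $B>0$ and $-B$ respectively. Then $R(f)=0$, and the gap equals $B$ with probability $2^{-r}$. For $\delta=e^{-r}<2^{-r}$, however, (1) would bound the gap by $B/\sqrt2$.

For signed losses, Theorem 1 applies to $l+B$ and gives the coefficient $\sqrt{2B(4r\tau+2B)}$. This never exceeds $4r\tau+2B$, which is what the standard proof yields in that case. It also gives (1) as printed whenever $4r\tau\ge\sqrt3\,B$.

## 7. Conclusions

We have proved the query-level generalization bound of Lan et al., with a smaller coefficient, from one covariance estimate and one differential inequality. Two questions remain. (1) Independence of the blocks was used only to make each $X_i$ conditionally centered, so it is natural to ask which models of dependent queries the argument covers. (2) We do not know whether the optimal dependence on $\tau$ admits an equally short proof.

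## References

Agarwal, S., & Niyogi, P. (2009). Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research, 10*, 441–474.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence.* Oxford University Press.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research, 2*, 499–526.

Bousquet, O., Klochkov, Y., & Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT 2020.* arXiv:1910.07833.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields, 138*, 305–321.

Chen, W., Liu, T.-Y., & Ma, Z. (2010). Two-layer generalization analysis for ranking using Rademacher average. *NIPS 2010.*

Feldman, V., & Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS 2018.* arXiv:1812.09859.

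Feldman, V., & Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT 2019.* arXiv:1902.10710.

Grüss, G. (1935). Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^bf(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^bf(x)\,dx\int_a^bg(x)\,dx$. *Mathematische Zeitschrift, 39*, 215–226.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Lan, Y., Liu, T.-Y., Qin, T., Ma, Z., & Li, H. (2008). Query-level stability and generalization in learning to rank. *ICML 2008.*

Maurer, A. (2012). Thermodynamics and concentration. *Bernoulli, 18*(2). arXiv:1205.1595.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics* (pp. 148–188). Cambridge University Press.

Nguyen-Cung, T., & Nguyen, B. T. (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

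Nguyen-Cung, T., & Nguyen, B. T. (2026b). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

Steinke, T., & Ullman, J. (2017). Subgaussian tail bounds via stability arguments. arXiv:1701.03493.

Younes, L. (2024). *Introduction to machine learning.* arXiv:2409.02668.
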